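\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Nex}{N^{\mathrm{ex}}}
\newcommand{\Nsph}{N^{\mathrm{sph}}}
\newcommand{\eps}{\varepsilon}

\title{Spherical and Exchangeable Extensions of Multivariate $\kappa$-Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An isotropic Gaussian or Student vector can be continued to an infinite exchangeable sequence. We ask how far the $m$-variate $\kappa$-Gaussian vector of Kaniadakis statistics can be continued. We show that it is a marginal of a spherically symmetric law on $\R^N$ if and only if $N\le m+4+2/\kappa$. If the extension is only required to be exchangeable, the largest $N$ is still finite for $m\ge2$, and we determine its exact asymptotics as $\kappa\to0$. It is asymptotic to $(4+8/\sqrt3)\kappa^{-2}$ for $m=2,3$ and to $c_m\kappa^{-4/3}$ for every $m\ge4$. The constant $c_m$ is given by the largest zero of an explicit Hankel determinant, and $c_4=c_5=2^{4/3}$. The extensions have exactly the prescribed marginal, including its power-law tails. We obtain them from approximate extensions by duality and hypercontractivity.
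\end{abstract}

\section{Introduction}

The $\kappa$-exponential of \citet{kaniadakis2002} is a deformation of the exponential function with power-law decay; see \citet{kaniadakis2013} for a review. \citet{cz2026} study the densities proportional to $\exp_\kappa(-\beta\|x\|^2)$ on $\R^m$, and their affine images, as null models for a goodness-of-fit test. They compare these $\kappa$-Gaussian laws with Student laws, which have the same type of tails and a similar threshold for finite variance.

The two families behave differently when coordinates are added. A Student law is a Gaussian scale mixture, so it can describe $m$ members of an arbitrarily large population of identical particles. By the theorem of \citet{schoenberg1938}, only Gaussian scale mixtures have spherical extensions to all dimensions; see also \citet{kano1994}. The $\kappa$-Gaussian is not such a mixture. It is therefore natural to ask \emph{how many identical particles a system can contain if any $m$ of them are jointly $\kappa$-Gaussian}.

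For spherical systems this is a question about multiply monotone functions \citep{williamson1956}. For general systems it is an instance of the extendibility problem for finite exchangeable sequences. \citet{df1980} showed that a long extension forces a law to be close to a mixture of product laws, and \citet{ky2019} gave an abstract necessary and sufficient condition. The closest quantitative work that we know is that of \citet{lst2007}. They found sharp asymptotics for the extendibility of the antiferromagnetic Curie--Weiss model by solving a discrete moment problem, and they also studied three-body interactions. Moment conditions are central here too. In their model, however, the spins take two values, so an extension has to satisfy finitely many equations. We have to match a whole density on an unbounded space, whose coordinates are strongly dependent in the tails. To our knowledge, neither extension number has been determined for the $\kappa$-Gaussian.

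Write $\Nsph_m(\kappa)$ and $\Nex_m(\kappa)$ for the largest dimensions of a spherical and of an exchangeable extension. We prove the following results.
\begin{enumerate}
\item For every $m$ and every admissible $\kappa$, we have $\Nsph_m(\kappa)=m+4+\lfloor2/\kappa\rfloor$ (Section~\ref{sec:sph}).
\item For $m\ge2$ the number $\Nex_m(\kappa)$ is finite. It is limited by a negative pair correlation when $m=2,3$, and by a skewness constraint when $m\ge4$ (Section~\ref{sec:upper}).
\item Sufficiently accurate approximate extensions on a bounded set imply the existence of exact extensions of almost the same length (Section~\ref{sec:construct}).
\item As $\kappa\to0$ with $m$ fixed,
\[
\Nex_m(\kappa)\sim
\begin{cases}
(4+8/\sqrt3)\,\kappa^{-2}, & m=2,3,\\[2pt]
(2/\sigma_{\lfloor m/2\rfloor})\,\kappa^{-4/3}, & m\ge4,
\end{cases}
\]
where $\sigma_r$ is the largest real zero of the determinant of the matrix \eqref{eq:hankel} (Section~\ref{sec:main}). This is the main result.
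\end{enumerate}

\section{Preliminaries: The $\kappa$-Exponential and Extendibility}
\label{sec:prelim}

Let $0<\kappa<\min(1,2/m)$, put $\nu=1/\kappa$, and define
\[
g(u)=\exp_\kappa(-u)=\big(\sqrt{1+\kappa^2u^2}-\kappa u\big)^{\nu}=\exp\big(-\nu\operatorname{arsinh}(\kappa u)\big).
\]
The isotropic $\kappa$-Gaussian density $f_{m,\kappa}$ is proportional to $g(\|x\|^2/2)$ on $\R^m$. The choice of scale has no effect on extendibility. We have
\begin{align}
e^{-u}\le g(u)&\le(1+u/\nu)^{-\nu} && (u\ge0),\label{eq:bounds}\\
\log g(u)&=-u+\kappa^2u^3/6+O(\kappa^4|u|^5) && (u\in\mathbb C,\ |u|\le\nu/2).\label{eq:cubic}
\end{align}
The absence of a quadratic term in \eqref{eq:cubic} is the source of the exponent $4/3$.

We use some classical facts on the Bessel function $J_\nu$ \citep[\S\S2.5, 3.31, 13.2, 13.42, 15.3]{watson1944}. It is positive on $(0,\nu]$, and $|J_\nu(t)|\le\min\{1,(t/2)^\nu/\Gamma(\nu+1)\}$ for $t\ge0$. For $b\ge0$ and $p>0$ put $G_b(p)=\nu\int_0^\infty e^{-pt}t^{b-1}J_\nu(t)\,dt$. Then, for a constant $C_\nu>0$,
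\begin{equation}\label{eq:watson}
G_0(p)=\big(\sqrt{1+p^2}-p\big)^\nu,\qquad G_{\nu+1}(p)=C_\nu(1+p^2)^{-\nu-1/2}.
\end{equation}
In particular, $g$ is a signed mixture of exponentials:
\begin{equation}\label{eq:signed}
g(u)=\int_0^\infty e^{-tu}w(t)\,dt,\qquad w(t)=\frac{\nu J_\nu(\nu t)}{t},\qquad w>0\text{ on }(0,1].
\end{equation}

\begin{definition}
Let $E$ be $\R$ or $[0,\infty)$, and let $N\ge m$. A finite measure on $E^m$ is \emph{$N$-extendible} if it is the marginal of a finite exchangeable (permutation invariant) measure on $E^N$. We write $\Nex_m(\kappa)$ for the supremum of the $N$ for which $f_{m,\kappa}$ is $N$-extendible. We write $\Nsph_m(\kappa)$ for the supremum when the extension must be spherically symmetric.
\end{definition}

For exchangeable extensions it is convenient to work with energies. Put
\[
\alpha=\tfrac12,\qquad \omega(du)=\frac{u^{\alpha-1}}{\Gamma(\alpha)}\,du,\qquad \gamma(du)=e^{-u}\omega(du)\quad\text{on }[0,\infty),
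\]
and write $|u|=u_1+\dots+u_k$ for $u\in[0,\infty)^k$. Powers of measures are product measures. If $X\sim f_{m,\kappa}$, the variables $U_i=X_i^2/2$ have joint law proportional to $g(|u|)\,\omega^m(du)$. The signs of the $X_i$ are independent, fair, and independent of $U$. Hence $f_{m,\kappa}$ is $N$-extendible exactly when $g(|u|)\,\omega^m$ is.

The next lemma is the usual dual description of extendibility; compare \citet{ky2019}. We write $[N]=\{1,\dots,N\}$ and $u_S=(u_i)_{i\in S}$.

\begin{lemma}[Duality]\label{lem:dual}
The $N$-extendible measures on $E^m$ form a weakly closed convex cone. A finite exchangeable measure $P$ belongs to it provided that $\int\phi\,dP\ge0$ for every bounded continuous symmetric $\phi$ satisfying
\begin{equation}\label{eq:test}
\sum_{S\subset[N],\,|S|=m}\phi(u_S)\ge0\qquad\text{for all }u\in E^N.
\end{equation}
\end{lemma}

\begin{proof}
If a sequence of extendible measures converges weakly, their extensions have bounded mass and tight one-dimensional marginals. A subsequence of the extensions therefore converges to an extension of the limit. So the cone is closed, and it is clearly convex. If $P$ lies outside it, the Hahn--Banach theorem gives a bounded continuous $\phi$ whose integral is nonnegative on the cone and negative at $P$. We may symmetrize $\phi$. Testing it on marginals of symmetrized point masses gives \eqref{eq:test}.
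\end{proof}

\section{Spherical Extensions}
\label{sec:sph}

\begin{theorem}[Spherical extension threshold]\label{thm:sph}
For every $m\ge1$, we have $\Nsph_m(\kappa)=m+4+\lfloor2/\kappa\rfloor$.
\end{theorem}

\begin{proof}
After rescaling, the density is proportional to $G_0(\|x\|^2)$. For $a>0$ let
\[
W^aG(p)=\frac1{\Gamma(a)}\int_0^\infty G(p+s)\,s^{a-1}\,ds,
\]
and let $W^0$ be the identity. Fubini's theorem gives $W^aG_{a+b}=G_b$ on $(0,\infty)$. By \eqref{eq:watson},
\begin{equation}\label{eq:top}
G_{\nu+2}(p)=-G_{\nu+1}'(p)=(2\nu+1)C_\nu\,p\,(1+p^2)^{-\nu-3/2}.
\end{equation}
Let $N>m$ and $b=(N-m)/2$. We must show that a spherical extension to $\R^N$ exists exactly when $b\le\nu+2$.

If $b\le\nu+2$, then $G_b=W^{\nu+2-b}G_{\nu+2}\ge0$. In polar coordinates, the $m$-dimensional marginal of the function $G_b(\|x\|^2)$ on $\R^N$ is $\pi^bW^bG_b=\pi^bG_0$. Normalizing gives the extension.

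Now suppose that $c=b-\nu-2>0$ and that an extension exists. It has no atom at the origin, so it is a mixture of uniform laws on spheres $\|x\|^2=r>0$. The marginal density of such a law is proportional to $(r-\|x\|^2)_+^{b-1}$. Thus there is a nonzero positive measure $\tau$ on $(0,\infty)$ such that, almost everywhere,
\[
G_0(p)=\int_{r>p}\frac{(r-p)^{b-1}}{\Gamma(b)}\,\tau(dr)=W^{\nu+2}\widetilde G(p),\qquad
\widetilde G(p)=\int_{r>p}\frac{(r-p)^{c-1}}{\Gamma(c)}\,\tau(dr).
\]
If $G\ge0$ and $W^{\nu+2}G=G_0$ almost everywhere, then for $0<\operatorname{Re}z<\nu$,
\[
\int_0^\infty p^{z-1}G_0(p)\,dp=\frac{\Gamma(z)}{\Gamma(z+\nu+2)}\int_0^\infty p^{z+\nu+1}G(p)\,dp .
\]
Absolute convergence follows from Tonelli's theorem at real $z$. Uniqueness of Mellin transforms now gives $\widetilde G=G_{\nu+2}$ almost everywhere. By Fatou's lemma, $\liminf_{p\downarrow0}\widetilde G(p)\ge\int r^{c-1}\tau(dr)/\Gamma(c)>0$. This contradicts \eqref{eq:top}, which tends to $0$ as $p\downarrow0$.
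\end{proof}

\begin{remark}
The identity $G_0=W^{\nu+1}G_{\nu+1}$ also gives an exact sampler for Monte Carlo tests. If $X\sim f_{m,\kappa}$, then $\kappa\|X\|^2/2$ has the law of $Y_0\sqrt{Y_1/Y_2}$. Here the three variables are independent, $Y_0\sim\mathrm{Beta}(m/2,\nu+1)$, and $Y_1,Y_2$ are standard gamma variables with shapes $(2\nu+m+2)/4$ and $(2\nu-m)/4$.
\end{remark}

\section{Upper Bounds for Exchangeable Extensions}
\label{sec:upper}

\subsection{Finiteness}

If $U_1,\dots,U_N$ are exchangeable and $\phi(U_1)$ is square integrable, then expanding $\E(\sum_i\phi(U_i))^2$ gives
\begin{equation}\label{eq:pair}
\E\phi(U_1)^2+(N-1)\,\E[\phi(U_1)\phi(U_2)]\ge0 .
\end{equation}

\begin{proposition}[Monotonicity and finiteness]\label{prop:finite}
We have $\Nex_{m+1}(\kappa)\le\Nex_m(\kappa)+1$ whenever both sides are defined. Moreover, $\Nex_m(\kappa)<\infty$ for $m\ge2$.
\end{proposition}

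\begin{proof}
Condition an $N$-extension of $f_{m+1,\kappa}$ on $|X_N|\le\delta$. The remaining $N-1$ coordinates are exchangeable, and the law of the first $m$ converges to $f_{m,\kappa}$ as $\delta\to0$. The closedness in Lemma~\ref{lem:dual} gives the first claim.

It remains to treat $m=2$. If $\Nex_2(\kappa)=\infty$, then \eqref{eq:pair} shows that the continuous kernel $g(u+v)$ on $[0,\infty)$ is positive semidefinite. The same then holds for $\tilde g(u+v)$, where $\tilde g(u)=e^ug(u)$. Taking difference quotients at $0$, we find that $(\tilde g^{(i+j)}(0))_{i,j=1,2}$ is positive semidefinite. This is impossible, since $\tilde g''(0)=0$ and $\tilde g'''(0)=\kappa^2$ by \eqref{eq:cubic}.
\end{proof}

From now on $m\ge2$ is fixed, limits are taken as $\kappa\to0$, and
\[
\eps=\kappa^{2/3},\qquad r=\lfloor m/2\rfloor .
\]

\subsection{The two constants}

Under $\gamma$ we have $\Var(u)=1/2$, $\Var(u^2)=6$ and $\Cov(u,u^2)=3/2$. Let $\rho=(\Var(u^2)/\Var(u))^{1/4}$ and $A_\pm(u)=(\rho u\pm u^2/\rho)/2$. Then
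\begin{equation}\label{eq:A}
\tfrac12uv(u+v)=A_+(u)A_+(v)-A_-(u)A_-(v),\qquad \Cov_\gamma(A_+,A_-)=0 .
\end{equation}
The first constant is
\[
\Delta=\Var_\gamma(A_-)=\tfrac12\Big(\sqrt{\Var(u)\Var(u^2)}-\Cov(u,u^2)\Big)=\frac{2\sqrt3-3}{4},
\]
so that $1/\Delta=4+8/\sqrt3$. For the second constant, define polynomials $h_k$ and Hankel matrices $H_r$ by
\begin{equation}\label{eq:hankel}
\exp\Big(\frac{\sigma z^2}2+\frac{z^3}6\Big)=\sum_{k\ge0}h_k(\sigma)\frac{z^k}{k!},\qquad H_r(\sigma)=\big(h_{i+j}(\sigma)\big)_{i,j=0}^r .
\end{equation}
The values $h_0,\dots,h_6$ are $1,\,0,\,\sigma,\,1,\,3\sigma^2,\,10\sigma,\,15\sigma^3+10$. Hence
\begin{equation}\label{eq:dets}
\det H_2(\sigma)=2\sigma^3-1,\qquad \det H_3(\sigma)=12\sigma^6-24\sigma^3-9 .
\end{equation}

\begin{lemma}[Hankel threshold]\label{lem:hankel}
For $r\ge2$, the polynomial $\det H_r$ has a largest real zero $\sigma_r\ge2^{-1/3}$. The matrix $H_r(\sigma)$ is positive definite for $\sigma>\sigma_r$ and is not positive semidefinite for $\sigma<\sigma_r$.
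\end{lemma}

\begin{proof}
The set of $\sigma$ for which $H_r(\sigma)$ is positive semidefinite is closed, and it lies in $[2^{-1/3},\infty)$ by \eqref{eq:dets}. It is nonempty, because $\sigma^{-k/2}h_k(\sigma)$ tends to the $k$th standard normal moment as $\sigma\to\infty$. Let $\sigma_r$ be its least element.

Let $\mathcal L_\sigma$ be the linear functional on polynomials with $\mathcal L_\sigma(x^k)=h_k(\sigma)$. Let $q\neq0$ have degree at most $r$, let $\delta>0$, and put $\tilde q(x)=\E q(x+\sqrt\delta Z)$ with $Z$ standard normal. By \eqref{eq:hankel} and Parseval's identity for Hermite polynomials,
\[
\mathcal L_{\sigma_r+\delta}(q^2)=\mathcal L_{\sigma_r}\big(\E q(x+\sqrt\delta Z)^2\big)=\sum_{j=0}^{\deg q}\frac{\delta^j}{j!}\,\mathcal L_{\sigma_r}\big((\tilde q^{(j)})^2\big).
\]
All terms are nonnegative and the last is positive. So $H_r(\sigma)$ is positive definite for $\sigma>\sigma_r$. By minimality, $H_r(\sigma_r)$ is singular.
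\end{proof}

\subsection{Moment obstructions}

\begin{lemma}[Moment expansion]\label{lem:expand}
There are polynomials $p_l$ with leading term $u^{3l}/(6^l\,l!)$ such that, for every polynomial $q$ on $\R^m$ and every $L\ge0$,
\[
\int q(u)\,g(|u|)\,d\omega^m=\sum_{l=0}^L\kappa^{2l}\int q(u)\,p_l(|u|)\,d\gamma^m+O(\kappa^{2L+2}).
\]
\end{lemma}

\begin{proof}
The series for $\operatorname{arsinh}$ gives $e^ug(u)=\exp(\sum_{j\ge1}d_j\kappa^{2j}u^{2j+1})$ for $\kappa u<1$, with $d_1=1/6$ and $|d_j|\le1$. As a function of $\kappa^2$, this is holomorphic and uniformly bounded on the disc of radius $\frac12(1+u)^{-3}$. Its Taylor coefficients $p_l(u)$ have the stated leading terms. For $u\le\sqrt\nu$, Cauchy's estimate bounds the remainder by $O(\kappa^{2L+2}(1+u)^{3L+3})$. By \eqref{eq:bounds}, $g(u)\le(1+u/j)^{-j}$ for any fixed $j$ once $\nu\ge j$. So the region $|u|>\sqrt\nu$ contributes less than any power of $\kappa$ to each integral.
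\end{proof}

\begin{proposition}[Upper bounds]\label{prop:upper}
For $m=2,3$ we have $\limsup\kappa^2\Nex_m(\kappa)\le1/\Delta$. For $m\ge4$ we have $\limsup\eps^2\Nex_m(\kappa)\le1/(\alpha\sigma_r)$.
\end{proposition}

\begin{proof}
The mass of $g(|u|)\,\omega^m$ tends to $1$ by Lemma~\ref{lem:expand}. Let $m=2$ and $\phi=A_--\int A_-\,d\gamma$. The same lemma, with $p_1(u)=u^3/6$, and \eqref{eq:A} give
\[
\E\phi(U_1)^2\to\Delta,\qquad \E[\phi(U_1)\phi(U_2)]=-\kappa^2\Delta^2+O(\kappa^4).
\]
Now \eqref{eq:pair} proves the claim for $m=2$, and Proposition~\ref{prop:finite} extends it to $m=3$.

Let $m\ge4$ and suppose that the claim fails. Then, along a sequence $\kappa\to0$, there are extensions $(U_1,\dots,U_N)$ with $1/(\alpha N\eps^2)\to\sigma\in(0,\sigma_r)$. Put
\[
Y=\frac1{\alpha N\eps}\sum_{i=1}^N(U_i-\alpha).
\]
For $k\le m$, expand $\E Y^k$ and group the terms by the partition of $[k]$ that records equal indices. A partition with $j$ singletons and $b$ blocks of sizes $k_1,\dots,k_b\ge2$ occurs $(1+o(1))N^{j+b}$ times. We claim that its expectation is
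\begin{equation}\label{eq:mixed}
\E\Big[\prod_{i=1}^j(U_i-\alpha)\prod_{i=1}^b(U_{j+i}-\alpha)^{k_i}\Big]
=(\alpha\eps)^j\Big(h_j(0)\prod_{i=1}^b\int(u-\alpha)^{k_i}d\gamma+o(1)\Big).
\end{equation}
To see this, apply Lemma~\ref{lem:expand}. A monomial of $p_l(|u|)$ contributes only if it contains each of $u_1,\dots,u_j$, so the terms with $3l<j$ vanish. If $3l=j$, only $u_1\cdots u_j$ contributes. Its coefficient is $j!/(6^l\,l!)=h_j(0)$, and $\int u(u-\alpha)\,d\gamma=\alpha$. If $3\nmid j$, then $h_j(0)=0$. The terms with $3l>j$ are $O(\eps^{3l})=o(\eps^j)$. This proves \eqref{eq:mixed}.

The contribution of the partition to $\E Y^k$ is thus $N^b(\alpha N\eps)^{j-k}$ times the bracket on the right of \eqref{eq:mixed}. Since $N\eps$ has order $\sqrt N$, this tends to $0$ unless all $k_i=2$. In that case it tends to $\sigma^bh_j(0)$. Therefore
\[
\E Y^k\to\sum_{0\le b\le k/2}\frac{k!}{(k-2b)!\,2^b\,b!}\,\sigma^b\,h_{k-2b}(0)=h_k(\sigma).
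\]
The matrices $(\E Y^{i+j})_{i,j=0}^r$ are positive semidefinite, so $H_r(\sigma)$ is too. This contradicts Lemma~\ref{lem:hankel}.
\end{proof}

\begin{remark}
For $m=4$ the argument has a simple interpretation. The total energy of the system has kurtosis $3+o(1)$ and skewness asymptotic to $\kappa^2(N/2)^{3/2}$. Pearson's inequality, $\text{kurtosis}\ge1+\text{skewness}^2$, then forces $N\le(1+o(1))(2/\kappa)^{4/3}$.
\end{remark}

\section{Construction of Exchangeable Extensions}
\label{sec:construct}

For small $\kappa$ the bounds of Proposition~\ref{prop:upper} are much larger than $\Nsph_m(\kappa)$, so no spherical law can approach them. This section develops the tools for building other extensions.

\subsection{A key inequality}

We use the following consequence of Bonami's hypercontractive inequality \citep[Chapter~10]{odonnell2014}. If $Y$ is a polynomial of degree at most $m$ in independent Bernoulli$(p)$ variables, $0<p<1$, then $\E|Y|\ge c_0\|Y\|_2$, where $c_0>0$ depends only on $m$ and $p$.

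\begin{lemma}[Sums over large subsets]\label{lem:key}
For $\delta\in(0,1)$ there are $c,C,M_0>0$, depending only on $m$ and $\delta$, with the following property. Let $M\ge M_0$, $0\le k\le m$ and $D\ge0$, and let real numbers $a_S$ be indexed by the $k$-subsets of $[M]$. Suppose that $\sum_{S\subset\Lambda}a_S\ge-D$ for every $\Lambda\subset[M]$ with $|\Lambda|\ge(1-\delta)M$. Then
\[
\sum_Sa_S\ \ge\ cM^{-k/2}\sum_S|a_S|-CD .
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_M$ be independent Bernoulli$(p)$ variables with $p=1-\delta/2$, and put $Y=\sum_Sa_S\prod_{i\in S}\xi_i$. We have $Y\ge-D$ outside the event $\Omega=\{\sum\xi_i<(1-\delta)M\}$, whose probability tends to $0$. For large $M$ it follows that
\[
p^k\sum_Sa_S=\E|Y|-2\E Y^-\ge c_0\|Y\|_2-2D-2\,\mathbb P(\Omega)^{1/2}\|Y\|_2\ge\frac{c_0}2\|Y\|_2-2D .
\]
The top component $\sum_Sa_S\prod_{i\in S}(\xi_i-p)$ of $Y$ is orthogonal to all polynomials of lower degree. With the Cauchy--Schwarz inequality this gives
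\[
\|Y\|_2^2\ge(p(1-p))^k\sum_Sa_S^2\ge(p(1-p))^kM^{-k}\Big(\sum_S|a_S|\Big)^2 .\qedhere
\]
\end{proof}

\subsection{Removing the tails}

Put
\[
K=\log^2\nu,\qquad B=[0,K],\qquad V=\eps^{-1}\log\nu,\qquad Z_t=\int_Be^{-tu}\,d\omega .
\]
For an exchangeable measure $F$ on $B^M$, let $F^{(l)}$ denote the density of its $l$-dimensional marginal with respect to $\omega^l$. In particular, $F^{(0)}$ is its mass.

The next proposition reduces the problem to an approximate one on $B$. In its statement, $v$ plays the role of the total energy of $m-k$ particles lying outside $B$.

\begin{proposition}[From approximate to exact extensions]\label{prop:glue}
Let $M=M(\kappa)\to\infty$ with $M\le\nu^3$. Consider the pair $(k,v)=(m,0)$ and the pairs with $0\le k<m$ and $0\le v\le V$. Suppose that for each of them there is a finite exchangeable measure $F$ on $B^M$ with
\begin{equation}\label{eq:local}
F^{(k)}(u)=\big(1+o(M^{-k/2})\big)\,g(v+|u|),\qquad F^{(l)}(u)\le2g(v+|u|)\quad(k<l\le m),
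\end{equation}
uniformly in $v$ and in the coordinates $u_i\in B$. Then $\Nex_m(\kappa)\ge(1-o(1))M$.
\end{proposition}

\begin{proof}
\emph{Step 1: splitting the mixture.} Let $g_1,g_2,g_3$ be the parts of the integral \eqref{eq:signed} over $(0,\frac12]$, $(\frac12,1]$ and $(1,\infty)$, and put $g_*=g_2+g_3$. The bounds on $J_\nu$ give
\[
0\le g_1(u)\le\frac{(\nu/4)^\nu}{\Gamma(\nu+1)}\le(e/4)^\nu\quad(u\ge0),\qquad |g_3(u)|\le\nu e^{-u}\quad(u\ge1).
\]
Recall that $g(u)\ge e^{-u}$ and $V=o(\nu)$. By \eqref{eq:cubic}, $e^Vg(V)=\exp(\frac16\log^3\nu+o(1))$. Hence $e^Vg_2(V)\ge\exp(\frac17\log^3\nu)$ for small $\kappa$. Also, $e^ug_2(u)$ is nondecreasing. These facts show that
\begin{equation}\label{eq:split}
g_*/g\to1\ \text{ on }[0,2V],\qquad g_*/g_2\to1\ \text{ on }[V,\infty),
\end{equation}
uniformly and faster than any power of $\kappa$. In particular $g_*>0$. The function $e^{u/2}g(u)$ decreases on $[0,V]$, and $e^{u/2}g_2(u)$ decreases everywhere. So, for small $\kappa$,
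\begin{equation}\label{eq:decay}
g_*(u+s)\le2e^{-s/2}g_*(u)\qquad(u,s\ge0).
\end{equation}
The measure $g_1(|u|)\,\omega^m$ has finite mass and is a positive mixture of product measures, so it is $N$-extendible for every $N$. It therefore suffices to extend $P=g_*(|u|)\,\omega^m$.

\emph{Step 2: all values of $v$.} We claim that \eqref{eq:local} can be achieved with $g_*$ in place of $g$, with a larger constant in place of $2$, and for all $v\ge0$ when $k<m$. For $v\le V$ this follows from the hypothesis and \eqref{eq:split}. For $v>V$ take
\[
F=\int_{1/2}^1Z_t^{\,k-M}\,\big(e^{-tu}\omega|_B\big)^M\,e^{-tv}w(t)\,dt .
\]
Then $F^{(k)}(u)=g_2(v+|u|)$. Since $Z_t\ge\frac12$, we also have $F^{(l)}(u)\le2^mg_2(v+|u|)$ for $k<l\le m$. The claim again follows from \eqref{eq:split}.

\emph{Step 3: duality.} Fix $\delta\in(0,1)$, put $N=\lfloor(1-\delta)M\rfloor$, and let $\phi$ be as in Lemma~\ref{lem:dual}. By averaging over subsets, \eqref{eq:test} also holds for configurations of more than $N$ points. Below, $c,C>0$ depend only on $m$ and $\delta$.

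Fix $0\le j\le m$ and $x\in(K,\infty)^j$, and put $k=m-j$. Let $y\in B^M$. Applying \eqref{eq:test} to the configurations $(x,y_\Lambda)$, we see that the hypothesis of Lemma~\ref{lem:key} holds with
\[
a_S=\phi(x,y_S),\qquad D=\sum_{I\subsetneq[j]}\ \sum_{S\subset[M],\,|S|=m-|I|}|\phi(x_I,y_S)| .
\]
Here $D=0$ when $j=0$. Integrate the conclusion of that lemma over $y$, using the measure $F$ of Step~2 for the pair $(k,|x|)$, and divide by $\binom Mk$. The relative error $o(M^{-k/2})$ in $F^{(k)}$ is absorbed by the term with coefficient $cM^{-k/2}$. For small $\kappa$ we obtain
\begin{align*}
\int_{B^k}\phi(x,y)\,g_*(|x|+|y|)\,d\omega^k
&\ge cM^{-m/2}\int_{B^k}|\phi(x,y)|\,g_*(|x|+|y|)\,d\omega^k\\
&\quad-CM^m\sum_{I\subsetneq[j]}\int_{B^{m-|I|}}|\phi(x_I,y)|\,g_*(|x|+|y|)\,d\omega^{m-|I|}.
\end{align*}
This inequality no longer involves $F$. Integrate it over $x\in(K,\infty)^j$ against $\omega^j$, multiply by $\binom mj$, and sum over $j$. In each error term, at least one coordinate of $x$ is not an argument of $\phi$. By \eqref{eq:decay}, integrating out those coordinates yields a factor at most $2\int_K^\infty e^{-u/2}d\omega=O(e^{-K/3})$. Hence
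\[
\int\phi\,dP\ \ge\ \big(cM^{-m/2}-CM^me^{-K/3}\big)\int|\phi|\,dP .
\]
Since $M\le\nu^3$ and $K=\log^2\nu$, the bracket is positive for small $\kappa$, and the threshold for $\kappa$ does not depend on $\phi$. By Lemma~\ref{lem:dual}, $P$ is $N$-extendible. As $\delta$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Approximate extensions}

We now show that a Hankel condition is enough to produce measures of the accuracy required in \eqref{eq:local}.

\begin{lemma}[Local realization]\label{lem:local}
Let $M\to\infty$ along a sequence. For each $M$, let $\mu$ be a probability measure and $\psi$ a bounded measurable real function, with
\[
\|\psi\|_\infty\to0,\qquad 1/(M\Var_\mu\psi)\to\sigma\in[0,\infty).
\]
Let $T_M$ be holomorphic on the unit disc and real on its real diameter, and let $T_M$ converge uniformly to a bounded function $T$ with $T(0)=1$. Let $b_j$ be the $j$th derivative of $e^{\sigma z^2/2}T(z)$ at $0$, and assume that $(b_{i+j})_{i,j=0}^r$ is positive definite.

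Then, for each $0\le k\le m$ and all large $M$, there is a finite exchangeable measure on $M$ coordinates whose $k$-dimensional marginal has $\mu^k$-density
\[
T_M\big(\psi(u_1)+\dots+\psi(u_k)\big)+O\big(\|\psi\|_\infty^{m+1}\big).
\]
For every $l\le m$, its $l$-dimensional marginal has $\mu^l$-density $1+o(1)$. Both estimates are uniform.
\end{lemma}

\begin{proof}
Choose $\beta>0$ so large that positive definiteness persists when $\sigma$ is replaced by $\sigma'=\beta\sigma/(1+\beta)$. Let $b_0',\dots,b_m'$ be the corresponding derivatives. Since $m\le2r+1$, they can be continued to a sequence all of whose Hankel matrices are positive definite: choose each further even term large enough. Gaussian quadrature then gives distinct reals $\zeta_0,\dots,\zeta_m$ and weights $\pi_i>0$ with $\sum_i\pi_i\zeta_i^j=b_j'$ for $j\le m$. Equivalently,
\begin{equation}\label{eq:jet}
T(z)=\sum_{i=0}^m\pi_i\,e^{\zeta_iz-\sigma'z^2/2}+O(z^{m+1}).
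\end{equation}

For $\zeta\in\{\zeta_0,\dots,\zeta_m\}$, let $\mu_\zeta$ be the probability measure proportional to $e^{\zeta\psi}\mu$. Put
\[
\bar\psi=\int\psi\,d\mu_\zeta,\qquad s^2=M\Var_{\mu_\zeta}\psi,\qquad \chi=(\psi-\bar\psi)/s .
\]
Since $d\mu_\zeta/d\mu\to1$ uniformly, we have $s^{-2}\to\sigma$. Under $\mu_\zeta$, the function $\chi$ has mean $0$ and variance $1/M$, and $\|\chi\|_\infty\to0$. Define the exchangeable measure
\[
F_\zeta=\sqrt{1+\beta}\,\exp\Big(-\frac\beta2\Big(\sum_{j=1}^M\chi(u_j)\Big)^2\Big)\,\mu_\zeta^M .
\]
We use the Hubbard--Stratonovich identity $e^{-\beta x^2/2}=\E e^{\mathrm i\tau x}$, where $\tau\sim\mathcal N(0,\beta)$. It shows that the $l$-dimensional marginal of $F_\zeta$ has $\mu^l$-density $\Psi_{\zeta,l}(\psi(u_1)+\dots+\psi(u_l))$, where
\[
\Psi_{\zeta,l}(z)=\frac{\sqrt{1+\beta}\;e^{\zeta z}}{(\int e^{\zeta\psi}d\mu)^l}\;
\E\Big[e^{\mathrm i\tau(z-l\bar\psi)/s}\Big(\int e^{\mathrm i\tau\chi}d\mu_\zeta\Big)^{M-l}\Big].
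\]
This function is entire, and it is real on $\R$ by the symmetry of $\tau$. The $(M-l)$th power has modulus at most $1$ and tends to $e^{-\tau^2/2}$. Dominated convergence gives
\begin{equation}\label{eq:kernel}
\Psi_{\zeta,l}(z)\to e^{\zeta z-\sigma'z^2/2}\qquad\text{uniformly for complex }|z|\le1 .
\end{equation}

By the Vandermonde determinant, the Taylor polynomials of degree $m$ of these $m+1$ limits are linearly independent. By \eqref{eq:jet} and \eqref{eq:kernel}, there are therefore real numbers $\pi_{i,M}\to\pi_i$ such that $T_M-\sum_i\pi_{i,M}\Psi_{\zeta_i,k}$ has a zero of order at least $m+1$ at $0$. This difference is uniformly bounded on the disc, so it is $O(|z|^{m+1})$ by the Schwarz lemma. For large $M$ the weights are positive, and $\sum_i\pi_{i,M}F_{\zeta_i}$ has the required $k$-dimensional marginal. The last assertion follows from \eqref{eq:kernel}, since $\|\psi\|_\infty\to0$ and $\sum_i\pi_i=1$.
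\end{proof}

\section{The Exchangeable Extension Threshold}
\label{sec:main}

\begin{theorem}[Sharp asymptotics]\label{thm:main}
As $\kappa\to0$,
\[
\Nex_m(\kappa)\sim\Big(4+\frac8{\sqrt3}\Big)\kappa^{-2}\quad(m=2,3),\qquad
\Nex_m(\kappa)\sim\frac{2}{\sigma_{\lfloor m/2\rfloor}}\,\kappa^{-4/3}\quad(m\ge4).
\]
In particular, $\Nex_m(\kappa)\sim(2/\kappa)^{4/3}$ for $m=4,5$, and $\Nex_m(\kappa)\sim2(1+\sqrt7/2)^{-1/3}\kappa^{-4/3}$ for $m=6,7$.
\end{theorem}

\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}, and the special values follow from \eqref{eq:dets}. For the lower bounds we verify \eqref{eq:local}. To obtain uniformity in $v$, it suffices to fix $k$, take any sequence $\kappa\to0$ with admissible values $v=v(\kappa)$, and construct $F$ along a subsequence.

\emph{The case $m\ge4$.} Fix $\sigma>\sigma_r$ and let $M=\lfloor1/(\alpha\sigma\eps^2)\rfloor$. Put
\[
t=1-\frac{\kappa^2v^2}2,\qquad \theta=\frac1{1+\eps v},\qquad \mu=\frac{e^{-tu}\omega|_B}{Z_t},\qquad \psi(u)=\frac{\eps u}{\sqrt\theta}\quad(u\in B).
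\]
Then $t\to1$, $Z_t\to1$ and $\Var_\mu(u)\to\alpha$. Pass to a subsequence along which $\theta\to\theta_0\in[0,1]$. We have $\|\psi\|_\infty=O(\eps\log^3\nu)$ and $1/(M\Var_\mu\psi)\to\sigma\theta_0$. Define
\[
T_M(z)=e^{ts}\,\frac{g(v+s)}{g(v)},\qquad s=\frac{\sqrt\theta\,z}{\eps}.
\]
Since $\kappa^4V^5\to0$, the expansion \eqref{eq:cubic} gives, uniformly on the unit disc,
\[
T_M(z)=\exp\Big(\frac{\kappa^2vs^2}2+\frac{\kappa^2s^3}6+o(1)\Big)\to T(z)=\exp\Big(\frac{(1-\theta_0)z^2}2+\frac{\theta_0^{3/2}z^3}6\Big).
\]
If $\theta_0=0$, then $e^{\sigma\theta_0z^2/2}T(z)$ is the standard normal moment generating function. If $\theta_0>0$, it is the generating function in \eqref{eq:hankel} with parameter $\sigma+\theta_0^{-1}-1>\sigma_r$, evaluated at $\sqrt{\theta_0}\,z$. In both cases its Hankel matrix is positive definite, in the second case by Lemma~\ref{lem:hankel}.

Apply Lemma~\ref{lem:local} and multiply the resulting measure by $g(v)Z_t^k$. For $u\in B^l$ we have
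\[
g(v+|u|)=g(v)\,e^{-t|u|}\,T_M\Big(\sum_i\psi(u_i)\Big),
\]
and the last factor tends to $1$ uniformly. Also $\|\psi\|_\infty^{m+1}=o(\eps^m)=o(M^{-k/2})$. Hence \eqref{eq:local} holds. Proposition~\ref{prop:glue} gives $\liminf\eps^2\Nex_m(\kappa)\ge1/(\alpha\sigma)$, and we let $\sigma\downarrow\sigma_r$.

\emph{The cases $m=2,3$.} By Proposition~\ref{prop:finite} it suffices to treat $m=3$. Fix $\sigma>1$ and let $M=\lfloor1/(\sigma\Delta\kappa^2)\rfloor$. The required relative accuracy is $o(\kappa^k)$, and $v=0$ when $k=3$.

Put $\ell=\log g$ and $a=\ell''(v)$, so that $0\le a\le\kappa^2v$. Since $\ell'''(u)=\kappa^2+O(\kappa^4u^2)$, Taylor's formula gives
\[
\ell(v+s)=\ell(v)+\ell'(v)s+\frac{as^2}2+\frac{\kappa^2s^3}6+O\big(\kappa^4(v+K)^2K^3\big),\qquad 0\le s\le3K .
\]
Both this remainder and $(a+\kappa^2)^2K^8$ are $o(\kappa^k)$. Indeed, up to logarithmic factors they are $O(\kappa^{8/3})$ for $v\le V$ and $O(\kappa^4)$ for $v=0$. Expanding the powers of $|u|$ and using \eqref{eq:A}, we obtain, uniformly on $B^k$,
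\begin{equation}\label{eq:ratio}
\begin{aligned}
\frac{g(v+|u|)\,g(v)^{k-1}}{\prod_{i}g(v+u_i)}
&=\Big[1+\sum_{i<j}\big(au_iu_j+\kappa^2A_+(u_i)A_+(u_j)\big)\Big]\,
e^{-\kappa^2\sum_{i<j}A_-(u_i)A_-(u_j)}\\
&\qquad+\mathbf 1_{\{k=3\}}\,\kappa^2u_1u_2u_3+o(\kappa^k).
\end{aligned}
\end{equation}
Both sides tend to $1$ uniformly. For $\eta\in\{-1,1\}^2$ and $u\in B$, put
\[
\psi(u)=\kappa A_-(u),\qquad q_\eta(u)=\big(1+\eta_1\sqrt a\,u+\eta_2\kappa A_+(u)\big)\,e^{\psi(u)^2/2}.
\]
Because $k\le3$, the first term on the right of \eqref{eq:ratio} equals
\[
\frac14\sum_\eta\ \exp\Big(-\frac12\Big(\sum_{i=1}^k\psi(u_i)\Big)^2\Big)\prod_{i=1}^kq_\eta(u_i).
\]

We have $q_\eta\to1$ uniformly on $B$, and $e^sg(v+s)/g(v)\to1$ uniformly on $[0,3K]$. So we can write
\[
q_\eta(u)\,\frac{g(v+u)}{g(v)}\,\omega|_B=z_\eta\,\mu_\eta,
\]
where $\mu_\eta$ is a probability measure, $z_\eta\to1$, and $\Var_{\mu_\eta}(A_-)\to\Delta$. Thus $1/(M\Var_{\mu_\eta}\psi)\to\sigma$. Since $\sigma>1$, Lemma~\ref{lem:local} applies to $\mu_\eta$ and $\psi$ with $T_M(z)=e^{-z^2/2}$. It gives a measure $F_\eta$ with error $O((\kappa K^2)^4)=o(\kappa^3)$.

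Set $F=\frac14g(v)\sum_\eta z_\eta^kF_\eta$. When $k=3$, add the product measure $\kappa^2\lambda(B)^{3-M}\lambda^M$ with $\lambda=u\,g(u)\,\omega|_B$, which supplies the second term of \eqref{eq:ratio}. Then \eqref{eq:ratio} gives the first part of \eqref{eq:local}. For $k<l\le3$, both $F^{(l)}(u)$ and $g(v+|u|)$ equal $(1+o(1))g(v)e^{-|u|}$, which gives the second part. Proposition~\ref{prop:glue} yields $\liminf\kappa^2\Nex_3(\kappa)\ge1/(\sigma\Delta)$, and we let $\sigma\downarrow1$.
\end{proof}

\begin{remark}
The bound of \citet{df1980} cannot detect the exponent $4/3$. It places an $N$-extendible law within total variation distance $O(1/N)$ of a mixture of product laws. By the proof of Lemma~\ref{lem:expand}, $f_{m,\kappa}$ is within $O(\kappa^2)$ of the standard Gaussian law for every fixed $m$. So that bound excludes no $N=o(\kappa^{-2})$.
\end{remark}

\begin{remark}
Apart from the numerical value of $\Delta$, the proofs use only that $\alpha>0$. Taking $\alpha=d/2$ covers $m$ particles with velocities in $\R^d$ and joint density $f_{md,\kappa}$, where whole particles are permuted. The largest number of particles is then asymptotic to $\kappa^{-2}/\Delta$ for $m=2,3$, with $\Delta$ computed under the gamma law of shape $d/2$. For $m\ge4$ it is asymptotic to $2\kappa^{-4/3}/(d\,\sigma_{\lfloor m/2\rfloor})$.
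\end{remark}

\section{Conclusion}

A $\kappa$-Gaussian law for two or more coordinates limits the size of any exchangeable system that contains them, whereas a Student law with the same tails imposes no limit. Under spherical symmetry the limit is exactly $m+4+\lfloor2/\kappa\rfloor$. Under exchangeability alone it has order $\kappa^{-2}$ for two or three coordinates and order $\kappa^{-4/3}$ for four or more. The change occurs because four coordinates determine the kurtosis of the total energy, which bounds its skewness.

Theorem~\ref{thm:main} concerns fixed $m$ and small $\kappa$. We have not determined $\Nex_m(\kappa)$ exactly at a given $\kappa$, nor its behaviour when $m$ grows towards the integrability limit $2/\kappa$. The second question would require the growth rate of $\sigma_r$ and a version of Lemma~\ref{lem:key} with good dependence on $m$.

\end{document}
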